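\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal query counts for lopsided Sylvester matrix equations\\ on sectors and convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case number of products and shifted solves with a large matrix $A$ needed to solve $AX-XB=uv^*$ in exact arithmetic, when the $n\times n$ matrix $B$ is known. Suppose that the field of values of $A$ lies in a sector of fixed half-angle $0<\theta<\pi/2$ and large radius $\kappa$, and that of $B$ lies in $\re z\le-1$. For relative accuracy $e^{-L}\le1/\kappa$, the optimal number of products with $A$ and $A^*$ is of order
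\[
L\sqrt\kappa\,\min\{n,\,L,\,\kappa^{\pi/(2\pi-2\theta)}\}^{\theta/\pi}.
\]
A new inverse-free form of ADI attains this count, and no randomized algorithm improves on it by more than a constant factor. We also consider fields of values in any two disjoint compact convex sets, the first with interior and the second not a point, with $n$ unrestricted. There the smallest error attainable with $q$ solves and $p-q$ products is the type-$(p,q)$ Zolotarev number up to a factor $e^{o(p)}$, even when operations with $A^*$ are not counted.
\end{abstract}

\section{Introduction}

Sylvester matrix equations with a rank-one right-hand side,
\begin{equation}\label{eq:sylv}
AX-XB=uv^*,\qquad A\in\C^{m\times m},\quad B\in\C^{n\times n},
\end{equation}
arise in control, in model reduction and in the discretization of PDEs~\cite{Sim}. For diagonal $B$ they are families of shifted linear systems. Batakci and Wilber~\cite{BW} call~\eqref{eq:sylv} \emph{lopsided} when shifted solves with $A$ are much more expensive than those with $B$. Their method, g-fADI, is a low-rank form of the generalized ADI iteration of Levin and Saff~\cite{LS}. It trades solves with $A$ for products with $A$, and its one-sided version uses products alone.

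Suppose that the fields of values satisfy $W(A)\subset E$ and $W(B)\subset F$. The error of g-fADI is then governed by the Zolotarev number
\[
\xi_{p,q}=\inf_r\frac{\sup_E|r|}{\inf_F|r|},
\]
where $r$ ranges over rational functions with numerator degree at most $p$ and denominator degree at most $q$. This describes the tradeoff offered by one family of methods. In this paper we ask what tradeoff the equation itself allows.

The answer has two parts. For fixed convex sets and unrestricted $n$, no algorithm converges at a better rate than g-fADI as $\varepsilon\to0$. On sectors, however, an algorithm that also multiplies by $A^*$ can save a power of the condition number, unless both $n$ and $\log(1/\varepsilon)$ are very large. We find the optimal cost on sectors across this whole transition. Table~\ref{tab} summarizes the counts.

\begin{table}[ht]
\centering
\caption{Orders of the number of products in the setting of Theorem~\ref{thm:sector}, with $\gamma=\pi/(2\pi-2\theta)\in(1/2,1)$ and $L=\log(1/\varepsilon)\ge\log\kappa$.}\label{tab}
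\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
Method & Products\\
\midrule
One-sided g-fADI & $L\,\kappa^\gamma$\\
ADI, each system solved separately using $A$ and $A^*$ & $L\sqrt\kappa\,\min\{n,L\}$\\
The method of Section~\ref{sec:alg} & $L\sqrt\kappa\,\min\{n,L,\kappa^\gamma\}^{\theta/\pi}$\\
Lower bound for every algorithm (Section~\ref{sec:lower}) & $L\sqrt\kappa\,\min\{n,L,\kappa^\gamma\}^{\theta/\pi}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A model problem}
Consider $-\nabla\cdot((I+H(x))\nabla)$ with Dirichlet conditions, where $H(x)$ is real, skew-symmetric, and of norm at most $\tan\theta$. Such operators describe conduction with a Hall effect, and diffusion in an incompressible flow with a bounded stream matrix. A finite element discretization on a quasi-uniform mesh of width $h$, written in an $L^2$-orthonormal basis, has its field of values in
\[
E_{\theta,\kappa}=\{\varrho e^{i\phi}:0\le\varrho\le\kappa,\ |\phi|\le\theta\},\qquad\kappa=O(h^{-2}).
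\]
The Green function of the exterior of $E_{\theta,\kappa}$ is of order $\kappa^{-\gamma}$ at $-1$. One-sided g-fADI therefore takes on the order of $\kappa^\gamma L$ steps to guarantee accuracy $e^{-L}$.

Take $\theta=\pi/3$ and $L\le\min\{n,\kappa^{3/4}\}$. The first two rows of Table~\ref{tab} give $h^{-3/2}L$ and $h^{-1}L^2$ products. Our method uses $O(h^{-1}L^{4/3})$, and the exponent $4/3$ cannot be lowered for the class of all matrices with this enclosure.

\subsection{The query problem}
We treat all work with $B$ as free and count only the accesses to $A$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{The query problem.} An algorithm is given $B,u,v$ and sets $E\supset W(A)$, $F\supset W(B)$. It learns about $A$ through \emph{products} $w\mapsto Aw$, \emph{solves} $w\mapsto(A-\beta I)^{-1}w$ with $\beta\notin E$, and \emph{adjoint queries} $w\mapsto A^*w$ or $w\mapsto(A-\beta I)^{-*}w$. Vectors and shifts may be chosen adaptively and at random. The numbers of queries must obey bounds that are independent of $m$. The algorithm \emph{has accuracy $\varepsilon$} if, on every instance, its output satisfies $\|\widehat X-X\|\le\varepsilon\|X\|$ with probability at least $1/2$.}}
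\medskip

Norms are 2-norms, and arithmetic is exact and complex. The output need not have low rank or lie in a Krylov space.

\begin{theorem}[sectors]\label{thm:sector}
Fix $0<\theta<\pi/2$ and let $\gamma=\pi/(2\pi-2\theta)$. There are $c,C,\kappa_0>0$, depending only on $\theta$, with the following property. Let $\kappa\ge\kappa_0$, $n\ge1$, $0<\varepsilon\le1/\kappa$ and $L=\log(1/\varepsilon)$. Let $E=E_{\theta,\kappa}$ and $F=\{\re z\le-1\}$, and put
\[
N_*=L\sqrt\kappa\,\min\{n,L,\kappa^\gamma\}^{\theta/\pi}.
\]
\begin{enumerate}
\item[(a)] A deterministic algorithm has accuracy $\varepsilon$ using at most $CN_*$ products with $A$ and $A^*$, and no solves.
\item[(b)] Every algorithm of accuracy $\varepsilon$ that uses only products with $A$ and $A^*$ needs at least $cN_*$ of them. This holds even if $B$ is diagonal with entries in $[-2,-1]$.
\end{enumerate}
\end{theorem}

Since $1/2+\gamma\theta/\pi=\gamma$, we have $N_*=\kappa^\gamma L$ once $\min\{n,L\}\ge\kappa^\gamma$. One-sided g-fADI is thus of optimal order exactly when $\min\{n,L\}\gtrsim\kappa^\gamma$. In that high-accuracy limit a much more general and precise statement holds.

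\begin{theorem}[convex sets]\label{thm:convex}
Let $E$ and $F$ be disjoint compact convex sets, where $E$ has nonempty interior and $F$ is not a point. For $0\le q\le p$, let $e_{p,q}$ be the infimum of the accuracies attainable, for all $m$ and $n$, with $q$ solves, $p-q$ products and any number of adjoint queries that is independent of $m$. For every $\eta>0$ there is $c=c(E,F,\eta)>0$ such that
\[
c\,e^{-\eta p}\,\xi_{p,q}\le e_{p,q}\le6\,\xi_{p,q}\qquad\text{for all }p\ge1\text{ and }0\le q\le p.
\]
\end{theorem}

The upper bound is the g-fADI bound of~\cite{BW}, and the lower bound is new. Levin and Saff~\cite{LS} showed that $\xi_{p,q}^{1/(p+q)}\to e^{-\mathscr F(\omega)}$ as $p+q\to\infty$ with $p/(p+q)\to\omega\in(0,1)$. For $1/2\le\omega<1$, their function $\mathscr F$ is therefore the best rate of any algorithm.

Both theorems concern query counts in the worst case. The hard instances have large $m$, which we do not estimate, and we do not analyze storage or rounding errors.

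\subsection{Organization}
Section~\ref{sec:alg} develops the algorithm and proves Theorem~\ref{thm:sector}(a). Section~\ref{sec:lower} proves Theorem~\ref{thm:sector}(b) and Theorem~\ref{thm:convex}. Section~\ref{sec:ex} gives applications. Except in Section~\ref{sec:convex} and Example~3, the letters $c,C$ and all implied constants depend only on $\theta$.

\section{An inverse-free factored ADI method}\label{sec:alg}

\subsection{One-sided vs.\ two-sided methods}
Methods that multiply only by $A$ can treat all shifts at once, because Krylov spaces are shift invariant~\cite{FG}. Their weakness is the corner of the sector, which produces the exponent $\gamma$. The transpose-free complexity of a single linear system was recently determined in terms of such an angle in~\cite{CEMMU}.

Products with $A^*$ give access to the Hermitian part of $A$. Preconditioning with this part~\cite{CG,Wid}, and inverting it by conjugate gradients, solves one sectorial system at a cost that grows like $\sqrt\kappa$. Related accelerated splittings are developed in~\cite{CW}. These iterations are not shift invariant, so ADI pays for each shift separately.

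We construct one two-sided recurrence that serves $\nu$ prescribed shifts, at $\nu^{\theta/\pi}$ times the cost of one. Describing an iteration by a generating function goes back to summability methods~\cite{NV}, and interpolation has been used to study optimal gradient methods~\cite{UPS}. The new step is to deform $A$ analytically toward a Hermitian matrix, while a Blaschke product restores $A$ at each shift.

\subsection{Factored ADI and error bounds}
Given $\beta_1,\dots,\beta_J$ with $\re\beta_j<0$, put $\alpha_j=-\bar\beta_j$ and $r_j(z)=\prod_{i\le j}(z-\alpha_i)/(z-\beta_i)$. The factored ADI iterate~\cite{BLT} is $X_J=\sum_{j\le J}Z_jY_j^*$, where
\begin{equation}\label{eq:fadi}
Z_j=(A-\beta_jI)^{-1}r_{j-1}(A)u,\qquad
Y_j^*=(\beta_j-\alpha_j)\,v^*(B-\alpha_jI)^{-1}r_{j-1}^{-1}(B).
\end{equation}
Here $r^{-1}=1/r$. The error is
\begin{equation}\label{eq:err}
X-X_J=r_J(A)\,X\,r_J^{-1}(B).
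\end{equation}
If $W(A)$ and $W(B)$ lie in the right and left half-planes, every factor of $r_J(A)$ and $r_J^{-1}(B)$ is a contraction. We also use the Crouzeix--Palencia bound $\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|$ for rational $f$ with poles off $W(A)$~\cite{CP}.

\subsection{Many solves from one recurrence}
Let $\mathcal D=\{\xi:1/2<|\xi|<4,\ |\arg\xi|<3\pi/4-\theta/2\}$. For $\varrho>0$, the closure of $-\varrho\mathcal D$ is disjoint from the sector. Let $\Gamma_\varrho$ be the boundary of $-\varrho\mathcal D$.

\begin{proposition}\label{prop:block}
Let $W(A)\subset E_{\theta,\kappa}$, $1\le\varrho\le8\kappa$, $\kappa\ge2$ and $L'\ge\log\kappa$. Let $\beta_1,\dots,\beta_\nu$ satisfy $\re\beta_j\le0$ and $\varrho\le|\beta_j|\le2\varrho$, with repetitions allowed. With
\[
O\bigl(L'\min\{(\kappa/\varrho)^{1/2}\nu^{\theta/\pi},\ (\kappa/\varrho)^\gamma\}\bigr)
\]
products with $A$ and $A^*$, one can approximate $f(A)u$ to within $e^{-L'}\|u\|\max_{\Gamma_\varrho}|f|$. The same products serve for all $f=P/\prod_j(z-\beta_j)$ with $P$ a polynomial of degree at most $\nu$.
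\end{proposition}

\begin{proof}
Put $\mu=1/\gamma=2-2\theta/\pi$. Fix $\eta\in(0,1)$ with $(1+\eta)\theta<\pi/2$, and take $K$ from Lemma~\ref{lem:phase}. On $\overline{\mathcal D}$ we have $|\arg\xi^\gamma|<\pi/2$, so we can fix $K_1$ with $K_1\re\xi^\gamma\ge3$ there. We choose $K_2$, and then $K_3$, sufficiently large in terms of $\theta$.

Let $\widehat A=A/(K_3\kappa)$ and $\tau=\varrho/(K_3\kappa)$. The sector condition says that
\[
\widehat A=e^{i\theta}P_++e^{-i\theta}P_-,\qquad
P_+=\frac{e^{i\theta}\widehat A-e^{-i\theta}\widehat A^*}{2i\sin2\theta},\quad
P_-=\frac{e^{i\theta}\widehat A^*-e^{-i\theta}\widehat A}{2i\sin2\theta},
\]
with $P_\pm$ Hermitian positive semidefinite. Also $\|P_++P_-\|\le1/(K_3\cos\theta)$. One product with each of $A$ and $A^*$ applies both $P_\pm$.

\emph{Parameters.} Let $\delta>0$ be the unique solution of
\[
K^{2+\mu}\sigma^{2-\mu}(K_1\delta)^\mu=\tau,\qquad\sigma=\min\{1,K_2\nu\delta\}.
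\]
Then
\begin{equation}\label{eq:delta}
1/\delta\asymp\min\{\tau^{-1/2}\nu^{\theta/\pi},\ \tau^{-\gamma}\}.
\end{equation}
Moreover $\delta\le\sigma/K_2$. This is clear if $\sigma<1$, and if $\sigma=1$ it holds because $\tau\le8/K_3$ is small. Define
\[
\psi(s)=\frac{(s+K\sigma)^2}{1-s^2}\left(\frac{s+\delta}{s+\sigma/K}\right)^{\mu},\qquad s=\frac{1-\zeta}{1+\zeta}.
\]
As a function of $\zeta$, the product $\zeta\psi$ is analytic and zero-free on the closed unit disk.

\emph{Nodes.} On $|s|\le5K_1\delta$ we can write $\psi(s)/\tau=\bigl(G(s)(s+\delta)/(K_1\delta)\bigr)^\mu$, where $G$ is analytic and $G=1+O(1/K_2)$. Let $\xi\in\overline{\mathcal D}$. By Rouch\'e's theorem, $G(s)(s+\delta)=K_1\delta\xi^\gamma$ has exactly one root in this disk. It lies within $\delta$ of $\delta(K_1\xi^\gamma-1)$. We obtain an analytic function $s(\lambda)$ on the closure of $-\varrho\mathcal D$ with
\begin{equation}\label{eq:nodes}
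\psi(s(\lambda))=-\frac{\lambda}{K_3\kappa},\qquad\delta\le\re s(\lambda)\le|s(\lambda)|\le5K_1\delta\le1.
\end{equation}
Put $s_j=s(\beta_j)$. If $\sigma=1$, let $\chi\equiv1$. Otherwise let
\[
\chi(s)=1-\frac{s}{s+\sigma}\,\Theta(s),\qquad\Theta(s)=\prod_{j=1}^\nu\frac{s-s_j}{s+\bar s_j}.
\]
The deformed shifted matrix is
\[
M=\psi I+e^{i\theta\chi}P_++e^{-i\theta\chi}P_-.
\]

\emph{Invertibility.} Let $s=it$ and $x=|t|/\sigma$. Suppose first that $\sigma<1$. We have $|\chi|\le1+x$, and $4\sum_j|s_j|\le\eta^2\sigma$ by the choice of $K_2$. For $x\ge\eta$ it follows that
\[
|1-\Theta|\le\sum_j\frac{2\re s_j}{|it+\bar s_j|}\le\frac{\eta^2}{x},\qquad
|\chi|\le\min\{1,1/x\}+\frac{\eta^2}{x}.
\]
Hence
\begin{equation}\label{eq:chi}
|\chi|\le1+\eta\quad\text{for all }t,\qquad|\chi|\le\min\{1+x,\,2/x\}\quad\text{for }|t|\le1.
\end{equation}
These two bounds also hold when $\sigma=1$.

Consider the homotopy $M_a=\psi I+a(M-\psi I)$, $0\le a\le1$, and a unit vector $w$. If $|t|\ge1$, including $t=\infty$, then $|\psi|\ge1/4$. Also $|w^*(M-\psi I)w|\le1/8$ for large $K_3$. So $|w^*M_aw|\ge1/8$.

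If $0<t\le1$, then $|\psi|\ge\delta^2/2$ and $\arg\psi\ge0$, because $\delta\le\sigma/K$. Adding the arguments of the factors gives
\[
\pi-\arg\psi=\bigl[\theta+\mu\arctan(Kx)-2\arctan(x/K)\bigr]+\mu\arctan(\delta/t)\ge\theta|\chi|+\delta/2,
\]
by Lemma~\ref{lem:phase} and~\eqref{eq:chi}. The numbers $e^{\pm i\theta\chi}$ have arguments $\pm\theta\re\chi$, and $\theta|\chi|\le(1+\eta)\theta<\pi/2$. So they lie, together with $\psi$, in a cone of opening at most $\pi-c\delta$. Now $w^*M_aw$ is $\psi$ plus a nonnegative combination of $e^{\pm i\theta\chi}$. Therefore $|w^*M_aw|\ge c\delta|\psi|\ge c\delta^3$. The case $-1\le t<0$ is symmetric, and $t=0$ follows by continuity.

Thus $\|M_a^{-1}\|\le C\delta^{-3}$ on $|\zeta|=1$ for every $a$. The function $\det(\zeta M_a)$ has no zeros in the disk for $a=0$, and so, by the argument principle, none for $a=1$. Hence
\[
y(\zeta)=M^{-1}u=\sum_{j\ge1}y_j\zeta^j
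\]
is analytic on the closed disk, and $\|y_j\|\le C\delta^{-3}\|u\|$.

\emph{The recurrence.} Write $\zeta\psi=\sum_{j\ge0}a_j\zeta^j$ and $\zeta e^{\pm i\theta\chi}=\sum_{j\ge1}b_j^\pm\zeta^j$. Here $a_0\ne0$. Comparing coefficients in $\zeta My=\zeta u$ gives $y_1=u/a_0$ and
\begin{equation}\label{eq:rec}
y_j=-\frac1{a_0}\sum_{i=1}^{j-1}\bigl(a_{j-i}y_i+b^+_{j-i}P_+y_i+b^-_{j-i}P_-y_i\bigr),\qquad j\ge2.
\end{equation}
So $y_1,\dots,y_k$ cost at most $2k$ products.

\emph{Reconstruction.} By Cauchy's formula,
\[
f(A)u=f(\infty)u+\frac1{2\pi i}\oint_{\Gamma_\varrho}f(\lambda)(A-\lambda I)^{-1}u\,d\lambda.
\]
By~\eqref{eq:nodes}, $A-\lambda I=K_3\kappa(\widehat A+\psi I)$ at $s=s(\lambda)$. The difference
\[
(\widehat A+\psi I)^{-1}-M^{-1}=(\widehat A+\psi I)^{-1}(M-\widehat A-\psi I)M^{-1}
\]
is $\chi-1$ times an analytic function. It therefore vanishes at each $\beta_j$ to at least the multiplicity of $\beta_j$, and its product with $f$ is analytic inside $\Gamma_\varrho$. With $\zeta(\lambda)=(1-s(\lambda))/(1+s(\lambda))$, we get the exact formula
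\[
f(A)u=f(\infty)u+\sum_{j\ge1}\left(\frac1{2\pi iK_3\kappa}\oint_{\Gamma_\varrho}f(\lambda)\zeta(\lambda)^j\,d\lambda\right)y_j.
\]
By~\eqref{eq:nodes}, $|\zeta(\lambda)|\le e^{-\delta/2}$. Truncating after $k$ terms leaves an error of at most $C\delta^{-4}e^{-k\delta/2}\|u\|\max_{\Gamma_\varrho}|f|$. Since $1/\delta\le C\kappa$, it suffices to take $k=O(L'/\delta)$. Now apply~\eqref{eq:delta}.
\end{proof}

\subsection{How many products?}
We now run ADI one dyadic group of shifts at a time.

\begin{proof}[Proof of Theorem~\ref{thm:sector}(a)]
Replace $A,B,u,\kappa$ by $2A+I$, $2B+I$, $2u$, $3\kappa$. This leaves $X$ unchanged and ensures that $|z|\ge1$ on $W(A)$. We still have $\log\kappa=O(L)$.

If $n\le L$, take the $\beta_j$ to be the eigenvalues of $B$. Then $r_J^{-1}(B)=0$ by the Cayley--Hamilton theorem, so $X_J=X$.

If $n>L$, use each shift $-2^i$ with $1\le2^i\le\kappa$ exactly $\lceil CL\rceil$ times. For $z$ in the sector with $2^i\le|z|\le2^{i+1}$, we have $|z-2^i|/|z+2^i|\le1-c$. So~\eqref{eq:err} and the Crouzeix--Palencia bound give $\|X-X_J\|\le\varepsilon\|X\|/2$.

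Group the shifts by $\varrho\le|\beta_j|<2\varrho$, where $\varrho=2^i\le8\kappa$. Put any remaining shifts in one last group. There are $g=O(\log\kappa)$ groups, each with at most $\nu=O(\min\{n,L\})$ members.

Let $\tilde u=r_{j_0}(A)u$ be the vector with which a group starts. The $Z_j$ of that group, and the starting vector of the next, have the form $f(A)\tilde u$ with the poles of $f$ in the group. Each factor $(z-\alpha_j)/(z-\beta_j)$ is bounded by $C$ on $\Gamma_\varrho$. So $\max_{\Gamma_\varrho}|f|$ is at most $C^\nu/|\beta_j|$ for $Z_j$, and at most $C^\nu$ for the next starting vector.

Put $\varepsilon'=c\varepsilon/(\kappa Jg)$. Proposition~\ref{prop:block}, with $L'=O(L)$, computes these vectors with errors at most $\varepsilon'\|\tilde u\|/|\beta_j|$ and $\varepsilon'\|\tilde u\|$, respectively. In the last group $|\beta_j|>8\kappa$, so the same bounds on $f$ hold on $|z|=4\kappa$. Since $\|A\|\le2\kappa$, the same accuracy follows there from $O(L)$ terms of the Taylor series of $f$.

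The exact map from one starting vector to the next is a contraction. Hence the accumulated error in each starting vector is $O(g\varepsilon'\|u\|)$. Also $\|(A-\beta_jI)^{-1}\|\le1/(|\beta_j|\cos\theta)$, so the error in $Z_j$ is $O(g\varepsilon'\|u\|/|\beta_j|)$.

The $Y_j$ are computed exactly. We have
\[
uv^*(B-\alpha_jI)^{-1}=(A-\alpha_jI)X(B-\alpha_jI)^{-1}-X,\qquad\|(B-\alpha_jI)^{-1}\|\le1/\re\alpha_j,
\]
and $|\beta_j-\alpha_j|=2\re\alpha_j$. So $\|u\|\|Y_j\|\le4(\kappa+|\beta_j|)\|X\|\le8\kappa|\beta_j|\|X\|$. The total error in $X_J$ is thus $O(\kappa Jg\varepsilon'\|X\|)$, which is at most $\varepsilon\|X\|/2$ for small $c$.

The costs of the groups decrease geometrically with $\varrho$. Their sum is
\[
O\bigl(L\min\{\sqrt\kappa\,\nu^{\theta/\pi},\kappa^\gamma\}\bigr)=O(N_*).\qedhere
\]
\end{proof}

\section{Lower bounds and optimality of the Zolotarev rate}\label{sec:lower}

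\subsection{Lower bound techniques}
For one symmetric system, the optimality of Chebyshev iteration among deterministic algorithms is due to Nemirovsky~\cite{Nem}. Randomized algorithms are handled by hiding the instance behind a random rotation~\cite{Chewi,DEM,Sha}. We use that device in the first part of Lemma~\ref{lem:master}.

Those results concern one system and no shifted solves. For~\eqref{eq:sylv}, Zolotarev numbers are known to bound the singular values of $X$~\cite{BT}, and they have been estimated for convex sets~\cite{RTW} and optimized over the type~\cite{LS,LT}. These results do not bound what a general algorithm can do with a mixture of products and solves.

Our main construction makes $\nu$ different shifts of $A$ act on a hidden block as one and the same shift. The $\nu$ columns of $X$ then encode $\nu$ unrelated right-hand sides for a single system.

\subsection{A system with several right-hand sides}
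Let $\Omega$ be the diagonal matrix of the $\ell$th roots of unity. Let $U=Q^*\Omega Q$ with $Q$ Haar distributed, and let $I_{\ell,\nu}$ consist of the first $\nu$ coordinate vectors. For $|h|\le1/2$, call $w\mapsto U(I-hU)^{-1}w$ a \emph{forward} query and $w\mapsto U^*(I-hU^*)^{-1}w$ a \emph{backward} query.

\begin{lemma}\label{lem:master}
Fix $\nu$, $N$ and $0<\zeta<1$. Suppose that an algorithm makes at most $N$ such queries and returns $\widehat Y\in\C^{\ell\times\nu}$. Let $h_1,\dots,h_k$ be the parameters of its forward queries. With probability tending to $1$ as $\ell\to\infty$, uniformly over algorithms,
\[
\|\widehat Y-(I-\zeta U)^{-1}I_{\ell,\nu}\|\ge\frac{\zeta}{2\sqrt{1-\zeta^2}}\prod_{t=1}^k\left|\frac{h_t-\zeta}{1-\zeta h_t}\right|^{1/\nu}.
\]
\end{lemma}

\begin{proof}
We condition on the random choices of the algorithm.

\emph{Revealing $Q$.} Let $d=N+2\nu$, and let $g_1,\dots,g_d\in\C^\ell$ have independent complex Gaussian entries of variance $1/\ell$. We reveal $Q$ on a growing subspace $\mathcal K$. Given the past, $Q$ remains a uniformly random isometry from $\mathcal K^\perp$ to $(Q\mathcal K)^\perp$.

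The vectors \emph{presented} are the columns of $I_{\ell,\nu}$, then the query vectors, then the columns of $\widehat Y$. When a presented vector $w$ lies outside $\mathcal K$, we map its normalized component in $\mathcal K^\perp$ to the normalized component of the next $g_i$ in $(Q\mathcal K)^\perp$. This has the correct conditional law. A query asks for $\phi(U)w=Q^*\phi(\Omega)Qw$ for some function $\phi$. We answer it by revealing $Q^*$ on $\phi(\Omega)Qw$.

For $f\in C(\mathbb T;\C^d)$ put $\mathcal Jf=\sum_if_i(\Omega)g_i$. By induction, after $t$ queries $Q\mathcal K\subset\mathcal J\mathcal V_t$. Here $\mathcal V_0$ is the space of constants, and $\mathcal V_t=\mathcal V_{t-1}+\C\,\phi f$ for some $f\in\mathcal V_{t-1}$. The multiplier $\phi$ is $z/(1-hz)$ or $\bar z/(1-h\bar z)$. Let $\mathcal V$ be the final space.

The first $\nu$ steps give $[g_1,\dots,g_\nu]=QI_{\ell,\nu}R$, where $\|R\|\to1$ in probability. Let $Y=(I-\zeta U)^{-1}I_{\ell,\nu}$, and for $a\in\C^\nu\subset\C^d$ let $x_a=a/(1-\zeta z)$. Then
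\begin{equation}\label{eq:transfer}
Q(\widehat Y-Y)Ra=\mathcal J(f-x_a)\quad\text{for some }f\in\mathcal V.
\end{equation}

\emph{Passing to $L^2$.} Give the circle $\mathbb T$ its normalized measure. Each $f-x_a$ is a Laurent polynomial of degree at most $N+1$, divided by at most $2N+1$ factors $1-hz^{\pm1}$ with $|h|\le\max\{1/2,\zeta\}$. The functions of this form with unit $L^2$ norm make up a compact subset of $C(\mathbb T;\C^d)$.

For each fixed continuous $f$, the law of large numbers gives $\|\mathcal Jf\|\to\|f\|_{L^2}$ in probability. Also $\|\mathcal Jf\|\le\|f\|_\infty\sum_i\|g_i\|$. A finite net then shows that, with probability tending to $1$, we have $\|\mathcal Jf\|\ge0.9\|f\|_{L^2}$ for all functions of this form, and $\|R\|\le1.1$. This event depends only on the $g_i$.

\emph{The effect of one query.} Let $\mathcal W_t$ be the sum of $\mathcal V_t$ and the closed span in $L^2$ of $\{z^j\C^d:j\le0\}$. Let $T$ be multiplication by $\bar z$. We claim that each $\mathcal W_t$ is $T$-invariant, which is clear for $t=0$. A backward query adds $\sum_{j\ge0}h^jT^{j+1}f$, which already lies in $\mathcal W_{t-1}$. A forward query adds $y=zf/(1-hz)$, and $Ty=hy+f$. This proves the claim.

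So $T$ induces a contraction on the Hilbert space $L^2/\mathcal W_{t-1}$. In this quotient $Ty=hy$ and $Tx_a=\zeta x_a$. Suppose that $x=x_a$ and $y$ are nonzero there, and normalize them. The Cauchy--Schwarz inequality for the nonnegative form $\|\cdot\|^2-\|T\cdot\|^2$ gives
\[
|1-\zeta h|^2|\langle x,y\rangle|^2\le(1-\zeta^2)(1-|h|^2),
\quad\text{that is,}\quad
1-|\langle x,y\rangle|^2\ge\left|\frac{h-\zeta}{1-\zeta h}\right|^2=:\omega^2.
\]
Define the $\nu\times\nu$ matrix $G_t$ by $a^*G_ta=\operatorname{dist}(x_a,\mathcal W_t)^2$. We have shown that a forward query gives $G_t\succeq\omega^2G_{t-1}$. The difference $G_{t-1}-G_t$ has rank at most one, so $\det G_t\ge\omega^2\det G_{t-1}$. A backward query leaves $G_t$ unchanged.

Finally, $G_0=\zeta^2(1-\zeta^2)^{-1}I$ and $\|G\|\ge(\det G)^{1/\nu}$ for the last matrix $G$. With~\eqref{eq:transfer}, this proves the lemma.
\end{proof}

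We need two more standard facts. The first is a consequence of Carath\'eodory's theorem (see~\cite{BaT}). The integral of an integrable $\C^k$-valued function against a finite positive measure is a finite positive combination of its values, with the same total mass.

The second is Lagrange interpolation. Given $2\nu$ distinct points $\lambda_j$ and $c_l$, the function
\begin{equation}\label{eq:lagrange}
\prod_{k\ne i}\frac{\lambda-\lambda_k}{\lambda_i-\lambda_k}\ \prod_{k=1}^\nu\frac{\lambda_i-c_k}{\lambda-c_k}=\sum_{l=1}^\nu\frac{\varphi_{il}}{c_l-\lambda}
\end{equation}
takes the value $\delta_{ij}$ at $\lambda_j$. Its coefficients $\varphi_{il}$ are, up to sign, the residues of the left side.

\subsection{Sectors}
The next lemma merges $\nu$ shifts of size $1$ into one shift of size $\nu^{1/\gamma}$. This is the source of the exponent $\theta/\pi=1-1/(2\gamma)$ in the lower bound.

\begin{lemma}\label{lem:merge}
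Let $\lambda_j=-1-j/\nu$ for $1\le j\le\nu$. There are a number $t\asymp\nu^{1/\gamma}$, a matrix $D$, a unit vector $e$, and vectors $f_1,\dots,f_\nu$ with the following properties. The set $W(D)$ lies in the sector $|\arg z|\le\theta$, we have $\|D\|\le Ct$ and $\|f_i\|\le C^\nu$, and
\[
e^*(D+s\,ee^*-\lambda_jI)^{-1}f_i=\frac{\delta_{ij}}{s+t}\qquad\text{for all }s\ge0.
\]
\end{lemma}

\begin{proof}
Let $R=2(2\nu)^{1/\gamma}$, and let $\mathcal L$ be the lens $|\arg(z/(R-z))|\le\theta$, with vertices $0$ and $R$. For $z$ in the sector, let $d(z)=|z|\sin(\theta-|\arg z|)$. On $\partial\mathcal L$, the law of sines gives $d(z)=|z|^2\sin\theta/R$.

The map $w(z)=(z/(z-R))^\gamma$ takes the exterior of $\mathcal L$ conformally onto $\re w>0$, and $w(\infty)=1$. The points $w_j=w(\lambda_j)$ lie in $(0,1/(2\nu)]$. Define
\[
\Theta(z)=\prod_{j=1}^\nu\frac{w(z)-w_j}{w(z)+w_j},\qquad
\Psi(z)=-\frac{z^2}{z-R/2}\,\frac{\Theta(z)}{\Theta(\infty)}.
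\]
Then $\Theta(\infty)\ge e^{-3/2}$ and $\Psi(\lambda_j)=0$. On $\partial\mathcal L$ we have $|\Psi(z)|\le C|z|^2/R\le Cd(z)$.

The function $\Psi(z)+z$ is analytic outside $\mathcal L$, including at infinity, and continuous up to the boundary. With $d\varpi=\Psi(z)\,dz/(2\pi i)$ on $\partial\mathcal L$, Cauchy's formula gives
\[
\Psi(\lambda)=c_0-\lambda-\int\frac{d\varpi(z)}{z-\lambda},\qquad\int\frac{|d\varpi|}{d(z)}\le CR.
\]
Letting $\lambda\uparrow0$ shows that $|c_0|\le\int|d\varpi|/|z|\le CR$. Apply Carath\'eodory's theorem to the measure $|d\varpi|/d(z)$. It gives finitely many $z_l\in\partial\mathcal L\setminus\{0\}$ and $\varpi_l\in\C$ with
\begin{equation}\label{eq:disc}
c_0-\lambda_j-\sum_l\frac{\varpi_l}{z_l-\lambda_j}=0\quad(1\le j\le\nu),\qquad\sum_l\frac{|\varpi_l|}{d(z_l)}\le CR.
\end{equation}

Put $a_l=b_l=\sqrt{\varpi_l}$. Append $\nu$ further points $z_l$, namely $c_k=-\lambda_k$, with $a_l=0$ and $b_l=1$. Since $\nu\le R$, we have
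\[
\Sigma:=\sum_l\frac{(|a_l|+|b_l|)^2}{4d(z_l)}\le CR.
\]
Define
\[
D=\begin{pmatrix}t+c_0&b^T\\a&\diag(z_l)\end{pmatrix},\qquad t=\frac{CR}{\sin\theta},\qquad e=\begin{pmatrix}1\\0\end{pmatrix},
\]
where $C$ is such that $|c_0|+\Sigma\le CR$.

The sector is the set where $\re(\omega z)\ge0$ for both $\omega=e^{\pm i(\pi/2-\theta)}$, and $\re(\omega z_l)\ge d(z_l)$. For $x=(x_0,(x_l))$,
\[
\re(\omega\,x^*Dx)\ge(t\sin\theta-|c_0|)|x_0|^2-|x_0|\sum_l(|a_l|+|b_l|)|x_l|+\sum_ld(z_l)|x_l|^2.
\]
Completing squares shows that this is at least $(t\sin\theta-|c_0|-\Sigma)|x_0|^2\ge0$. So $W(D)$ lies in the sector. Since $d(z_l)\le|z_l|\le R$, we have $\|a\|^2+\|b\|^2\le CR^2$, and hence $\|D\|\le Ct$.

By~\eqref{eq:disc}, the Schur complement of the diagonal block in $D+see^*-\lambda_jI$ equals $s+t$. For $f=(0,f')$ this gives
\[
e^*(D+see^*-\lambda_jI)^{-1}f=-\frac1{s+t}\sum_l\frac{b_lf'_l}{z_l-\lambda_j}.
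\]
Let $f_i'$ have the entries $-\varphi_{ik}$ from~\eqref{eq:lagrange} at the appended points, and zeros elsewhere. This gives the required identity. We have $|\lambda_i-c_k|\le4$, and
\[
\prod_{k\ne i}|\lambda_i-\lambda_k|=\prod_{k\ne i}|c_i-c_k|=\frac{(i-1)!\,(\nu-i)!}{\nu^{\nu-1}}\ge(2\mathrm e)^{-\nu}.
\]
Therefore $\|f_i\|\le C^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}(b)]
Let $\nu=\max\{1,\lfloor c_1\min\{n,L,\kappa^\gamma\}\rfloor\}$, where $c_1$ is small. Take $D,e,f_i,t$ from Lemma~\ref{lem:merge}. For small $c_1$ and large $\kappa_0$, both $\|D\|$ and $t$ are at most $\kappa/2$. With $U$ as in Lemma~\ref{lem:master} and $\mathbf e_i$ the coordinate vectors of $\C^\ell$, put
\[
S=\frac\kappa8(2I-U-U^*),\qquad A=I\otimes D+S\otimes ee^*,\qquad u=\sum_{i=1}^\nu\mathbf e_i\otimes f_i.
\]
Since $0\preceq S\preceq\kappa/2$, we have $W(A)\subset E_{\theta,\kappa}$. Let $B=\diag(\lambda_1,\dots,\lambda_\nu,-1,\dots,-1)$, and let $v$ consist of $\nu$ ones followed by zeros. Then $\|X\|\le\sqrt\nu\|u\|\le C^\nu$. By Lemma~\ref{lem:merge} and the spectral theorem for $S$, the first $\nu$ columns of $(I\otimes e^*)X$ are $(S+tI)^{-1}I_{\ell,\nu}$.

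Define $\zeta\in(0,1)$ by $(1-\zeta)^2/\zeta=8t/\kappa$. Then $\zeta\ge1/6$, and $1-\zeta\le\log(1/\zeta)\le\sqrt{8t/\kappa}$. Also
\[
(I-\zeta U)^{-1}=\frac{\kappa}{8\zeta}(I-\zeta U^*)(S+tI)^{-1}.
\]
A product with $A$ or $A^*$ needs one product with $S$. That is one forward and one backward query, both with $h=0$.

Suppose that an algorithm makes $N$ products. After $\nu$ more backward queries, its output gives an approximation to $(I-\zeta U)^{-1}I_{\ell,\nu}$ with error at most $C\kappa\|\widehat X-X\|$. By Lemma~\ref{lem:master}, for large $\ell$ there is a $U$ such that
\[
\|\widehat X-X\|\ge c\,\kappa^{-1}(\kappa/t)^{1/4}\exp\bigl(-(N/\nu)\sqrt{8t/\kappa}\bigr)
\]
with probability greater than $1/2$. If the algorithm has accuracy $\varepsilon$, the right side is at most $\varepsilon C^\nu$. Now $\varepsilon\kappa^{3/4}\le e^{-L/4}$ and $t\le C^\nu$. Therefore
\[
(N/\nu)\sqrt{8t/\kappa}\ge L/4-C\nu\ge L/8,
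\]
again for small $c_1$ and large $\kappa_0$. Since $t\asymp\nu^{1/\gamma}$, we get $N\ge cL\sqrt\kappa\,\nu^{1-1/(2\gamma)}\ge cN_*$.
\end{proof}

\subsection{Convex sets}\label{sec:convex}
Let $g(\cdot,\cdot)$ be the Green function of the exterior of $E$. Given points $\beta_1,\dots,\beta_p\notin E$, of which at most $q$ are finite, let $\mathcal B$ be an analytic function outside $E$ with
\[
|\mathcal B(\lambda)|=\exp\Bigl(-\sum_tg(\beta_t,\lambda)\Bigr),\qquad\text{and put}\quad b_*=\max_F|\mathcal B|.
\]
Thus $\mathcal B$ is a Blaschke product in the exterior conformal map of $E$. We first compare $b_*$ with $\xi_{p,q}$ by the usual Faber argument (see~\cite{BR}).

\begin{lemma}\label{lem:faber}
We have $b_*\ge\xi_{p,q}/11$. For $p\ge1$ we also have $b_*\ge e^{-C_1p}$, with $C_1=C_1(E,F)$.
\end{lemma}

\begin{proof}
Let $r$ be the sum of the principal parts of $1/\mathcal B$, including its polynomial part at infinity. It has type at most $(p,q)$, and it is the Faber transform of a Blaschke product of the unit disk. For convex $E$ the Faber transform has norm at most $5$ in the supremum norms~\cite[Ch.~I, \S6]{Gai}. So $|r|\le5$ on $E$.

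By the maximum principle, $|r-1/\mathcal B|\le6$ outside $E$. If $b_*<1/11$, then $\xi_{p,q}\le5/(1/b_*-6)\le11b_*$. Otherwise use $\xi_{p,q}\le1$. The second claim follows from Gonchar's bound $\xi_{p,q}\ge\xi_{p,p}\ge e^{-p/\operatorname{cap}(E,F)}$~\cite{Gon}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For the upper bound, take a nearly optimal $r$. Adding distant zeros and poles, we may assume that it has exactly $p$ zeros and $q$ poles. Run g-fADI with $q$ alternating steps and $p-q$ right steps~\cite{BW}. An alternating step needs one solve and no product, because $(A-\alpha I)(A-\beta I)^{-1}=I+(\beta-\alpha)(A-\beta I)^{-1}$. A right step needs one product. The error is $r(A)Xr^{-1}(B)$, so the Crouzeix--Palencia bound gives $e_{p,q}\le(1+\sqrt2)^2\xi_{p,q}\le6\xi_{p,q}$.

For the lower bound, fix $\eta>0$. Constants may now depend on $E$, $F$ and $\eta$, but not on $p$ or $q$.

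Shrink $E$ slightly about an interior point to obtain $E'$, whose Green function satisfies $g'\le\eta$ on $\partial E\times F$. By the maximum principle,
\begin{equation}\label{eq:green}
g'(\beta,\lambda)\le g(\beta,\lambda)+\eta\qquad(\beta\notin E,\ \lambda\in F),
\end{equation}
including for $\beta=\infty$. Let $d=\operatorname{dist}(E',\partial E)$. Choose $\delta\in(0,1/2)$ with $\delta\operatorname{length}(\partial E')/(2\pi)\le d/4$. Then fix $\nu$ with $(\delta/4)^{1/\nu}\ge e^{-\eta}$.

\emph{One cluster of shifts.} Let $\lambda_1,\dots,\lambda_\nu\in F$ have mutual distances at least $\Delta$, where $0<\Delta\le1$. Let $\Theta$ be the Blaschke product on the exterior of $E'$ with these zeros and with $\Theta(\infty)>0$. Put $\zeta=\delta\Theta(\infty)$, so that $c\le\zeta<1/2$. By Cauchy's formula,
\[
h_0(\beta):=\zeta-\delta\Theta(\beta)=\int_{\partial E'}\frac{d\varpi(z)}{z-\beta},\qquad d\varpi=\frac{\delta\,\Theta(z)\,dz}{2\pi i},\qquad\int|d\varpi|\le\frac d4.
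\]
By Carath\'eodory's theorem, we can replace $\varpi$ by finitely many masses $\varpi_l$ at points $z_l\in\partial E'$, with $\sum|\varpi_l|\le d/4$. We can do so while preserving the integrals of each $1/(z-\lambda_j)$ and of all polynomials up to any chosen degree. Put $h(\beta)=\sum_l\varpi_l/(z_l-\beta)$.

By Runge's theorem, $h-h_0$ is as small as we like on $\partial E$ when the degree is large. The quotient $(h-h_0)/\Theta$ is analytic outside $E$, including at infinity. By the maximum principle we can make its modulus at most $\delta/2$ there. Thus $h(\lambda_j)=\zeta$, and for $\beta\notin E$ we have $|h(\beta)|\le1/4$ and
\begin{equation}\label{eq:factor}
\left|\frac{h(\beta)-\zeta}{1-\zeta h(\beta)}\right|^{1/\nu}\ge\Bigl(\frac\delta4|\Theta(\beta)|\Bigr)^{1/\nu}\ge e^{-2\eta}\exp\Bigl(-\frac1\nu\sum_jg(\beta,\lambda_j)\Bigr).
\end{equation}
The last step uses~\eqref{eq:green}.

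Put $a_l=b_l=\sqrt{\varpi_l}$. Append $\nu$ fixed distinct points $c_k\in\partial E'$, with $a_l=0$ and $b_l=\sqrt{d/(4\nu)}$. Let $D=\diag(z_l)$ and
\[
A_0=I\otimes D-U\otimes ab^T.
\]
Since $\|a\|\|b\|\le d/2$, we have $W(A_0)\subset E$. With $R=(D-\beta I)^{-1}$ and $h=h(\beta)=b^TRa$,
\begin{align*}
(A_0-\beta I)^{-1}&=I\otimes R+U(I-hU)^{-1}\otimes Rab^TR,\\
(I\otimes b^T)(A_0-\beta I)^{-1}&=(I-hU)^{-1}\otimes b^TR.
\end{align*}
So a solve with $A_0$ is one forward query with parameter $h(\beta)$. A product is one forward query with parameter $h(\infty)=0$. An adjoint query is one backward query.

By~\eqref{eq:lagrange}, there are vectors $f_i$ with $b^T(D-\lambda_jI)^{-1}f_i=\delta_{ij}$ and $\|f_i\|\le C\Delta^{-\nu}$. Put $u_0=\sum_i\mathbf e_i\otimes f_i$. Then
\begin{equation}\label{eq:embed}
(I\otimes b^T)(A_0-\lambda_jI)^{-1}u_0=(I-\zeta U)^{-1}\mathbf e_j.
\end{equation}

\emph{Covering $F$ with clusters.} Let $\omega$ be the harmonic measure of $\partial E$ in the complement of $E\cup F$, extended by zero on $F$. It is continuous. Choose $\rho>0$, smaller than $1$, $\operatorname{diam}F$ and $\operatorname{dist}(E,F)/2$, such that $\omega\le\eta/(C_1\nu)$ within distance $\rho$ of $F$. Put
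\[
\Delta=\frac{\rho\,e^{-\eta p/\nu}}{2(\nu+1)}.
\]
Take a $\Delta$-net of $F$ with $O(\Delta^{-2})$ points. To each net point attach a cluster as above, lying within distance $\nu\Delta$ of it. This is possible because $F$ is convex and $\nu\Delta\le\frac12\operatorname{diam}F$.

Let $\mathcal B$ be any Blaschke product as in Lemma~\ref{lem:faber}. The two-constants theorem gives $|\mathcal B|\le b_*^{1-\omega}\le b_*e^{\eta p/\nu}$ within distance $\rho$ of $F$. By Cauchy's estimate, $|\mathcal B'|\le b_*e^{\eta p/\nu}/\rho$ on $F$. Some cluster lies within $(\nu+1)\Delta$ of a point of $F$ where $|\mathcal B|=b_*$. At every point $\lambda_j$ of that cluster,
\begin{equation}\label{eq:cluster}
|\mathcal B(\lambda_j)|\ge b_*/2\ge\xi_{p,q}/22.
\end{equation}

\emph{The hard instance.} Let $A$ be the direct sum of the matrices $A_0$ over all clusters, with independent matrices $U$. Let $u$ be the direct sum of the vectors $u_0$. Let $B$ be the diagonal matrix of all cluster points, and let $v$ be the vector of ones. Then
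\[
\|X\|\le\frac{\sqrt n\,\|u\|}{\operatorname{dist}(E,F)}\le C\Delta^{-\nu-2}\le Ce^{3\eta p}.
\]
Run any admissible algorithm. Let $\beta_1,\dots,\beta_p$ be the shifts of its solves, padded with copies of $\infty$, and let $\mathcal B$ be the corresponding Blaschke product.

Fix a cluster and condition on the other matrices $U$. By~\eqref{eq:embed}, we obtain an algorithm to which Lemma~\ref{lem:master} applies. The number of clusters does not depend on $\ell$. So, with probability tending to $1$, the conclusion of that lemma holds for all clusters at once. With~\eqref{eq:factor}, it says that for every cluster
\[
\|\widehat X-X\|\ge c\,e^{-2\eta p}\prod_{j=1}^\nu|\mathcal B(\lambda_j)|^{1/\nu}.
\]
Choosing the cluster in~\eqref{eq:cluster} gives $\|\widehat X-X\|\ge c\,e^{-5\eta p}\xi_{p,q}\|X\|$. For large $\ell$, some choice of the matrices $U$ makes this hold with probability greater than $1/2$. Since $\eta$ was arbitrary, the theorem follows.
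\end{proof}

\section{Applications and examples}\label{sec:ex}

\subsection{Example 1: Frequency sweeps}
Let $W(A)\subset E_{\theta,\kappa}$. The systems $(A+(1+i\omega_j)I)x_j=u$ with real $\omega_1,\dots,\omega_n$ form~\eqref{eq:sylv} with $B=\diag(-1-i\omega_j)$ and $v$ the vector of ones. For accuracy $e^{-L}\le1/\kappa$, Theorem~\ref{thm:sector}(a) computes the solution matrix with $O(\sqrt\kappa\,L^{1+\theta/\pi})$ products. The bound is independent of the number and range of the frequencies.

The gain over g-fADI requires a true corner. For the bounded drift terms in the experiments of~\cite{BW}, the field of values lies in a parabolic region, and we claim no improvement there.

\subsection{Example 2: Lyapunov equations}
Consider $AX+XA^*=uu^*$ with $W(A)\subset E_{\theta,\kappa}\cap\{\re z\ge1\}$, so that both coefficients are large. The real shifts $-2^i$ of Section~\ref{sec:alg} do not depend on $B$. With these shifts,~\eqref{eq:fadi} becomes $X_J=\sum_j2|\beta_j|Z_jZ_j^*$. Only the $Z_j$ are needed, and $\|u\|^2\le4\kappa\|X\|$. The same error analysis gives a factored solution of accuracy $e^{-L}\le1/\kappa$ from
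\[
O\bigl(L\min\{\sqrt\kappa\,L^{\theta/\pi},\kappa^\gamma\}\bigr)
\]
products with $A$ and $A^*$.

\subsection{Example 3: Trading solves for products}
Let $E$ and $F$ be as in Theorem~\ref{thm:convex}. Some disk contains $E$ and is disjoint from $F$. Multiplying $r$ by $(z-z_0)^k$, with $z_0$ its center, shows that $\xi_{p+k,q}\le e^{-ck}\xi_{p,q}$.

Suppose that some algorithm has accuracy $\varepsilon$ for all $m$ and $n$ with $q$ solves and $p-q$ products. By Theorem~\ref{thm:convex}, g-fADI has accuracy $\varepsilon$ with the same $q$ solves and only $o(p)$ additional products. So, whatever fixed positive prices are assigned to solves and products, the cheapest choice of $(p,q)$ for g-fADI is asymptotically the cheapest budget for any algorithm.

\appendix
\section{A phase inequality}

\begin{lemma}\label{lem:phase}
Let $0<\theta<\pi/2$ and $\mu=2-2\theta/\pi$. For all sufficiently large $K$ and all $x>0$,
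\[
\theta+\mu\arctan(Kx)-2\arctan(x/K)\ge\theta\min\{1+x,\,2/x\}.
\]
\end{lemma}

\begin{proof}
Since $\mu\pi/2=\pi-\theta>\theta$, every large $K\ge16$ satisfies $\mu\arctan K\ge\theta+2/\sqrt K$.

For $x\le1$, concavity gives $\arctan(Kx)\ge x\arctan K$. So the left side is at least $\theta+x(\mu\arctan K-2/K)\ge\theta(1+x)$.

For $1\le x\le\sqrt K$, the left side is at least $\theta+\mu\arctan K-2/\sqrt K\ge2\theta$.

For $x\ge\sqrt K$, it equals $2\arctan(K/x)-\mu\arctan(1/(Kx))$. Since $\arctan y\ge\pi y/4$ on $[0,1]$, this is at least $\pi\sqrt K/(2x)-2/(Kx)\ge2\theta/x$.
\end{proof}

\end{document}
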